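# Inscribed Matter That Mutates in Transit: High-Load Capacity to Within a Vanishing Error per Token

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rose and Mian's theory of communication by timed, payload-bearing tokens assumes that payloads arrive intact. We let each of the $K$ payload symbols suffer symmetric substitutions while its token is in flight, so that one random delay disturbs both arrival order and content. No token is lost. The first-passage density is positive, continuous and of bounded variation, with a finite logarithmic moment. At every launch rate $\lambda\ge1$ we locate the information capacity per token within $O(\log K)$ nats. When $\lambda$ grows exponentially in $K$, with a smaller exponent than the number of possible payloads, we determine it with an error that tends to zero. It is the explicit rate of uniformly random signaling plus a gain of at most one bit, defined by a single-token problem. The gain vanishes for exponential first passage, and for every log-convex density. It is strictly positive for the inverse Gaussian and Lévy laws of diffusion.

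## I. Introduction

Rose and Mian [1], [2] model a molecular link as a stream of independently delayed tokens that carry information in their launch times and in inscribed payloads. Unlike packets in the single-server timing channel [3], tokens overtake one another. Rose and Mian measure the resulting confusion by the *ordering entropy*. In [2] they bound the capacity for identical tokens by trading this entropy against the entropy of the arrivals. Their model excludes tokens that change on the way, although they point out that natural carriers often do [1].

Here payloads mutate in transit. The damage to a payload is governed by the same delay that displaces it, so timing and payload cannot be analyzed separately. Let $c(d)$ be the capacity of one symbol after time $d$ in flight, and let the launch rate be $\lambda=e^{\beta K}$ with $0<\beta<c(0)$. Define a critical age by $c(d^*)=\beta$, and let $p$ be the probability of arriving by that age. Under the assumptions of Section II, we prove that the capacity per token is

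$$
\begin{aligned}
C_q={}&\int_0^{d^*}\!g(d)\Big[Kc(d)+\log\frac{g(d)}{\lambda}\Big]\mathrm dd+\frac{g(d^*)\sigma^2(d^*)}{2|c'(d^*)|}\\
&+p+2(1-p)\log(1-p)+\Gamma+o(1)
\end{aligned}
$$

as $K\to\infty$. Here $g$ is the first-passage density and $\sigma^2$ is the information variance of one symbol. The term $\Gamma$ is the gain from arranging launches so that an arrival hints at its own age. It is zero for exponential first passage and positive for diffusion.

The closest earlier work concerns the noisy shuffling channel of DNA storage, which has no timing and applies the same noise law to every string. Shomorony and Heckel [4] and Weinberger and Merhav [5] obtained matching converses in restricted parameter ranges by separating similar strings from dissimilar ones, an idea we also use. Liu and Raviv [6] recently closed the gap for binary symmetric noise. They also solved the noisy torn paper channel, where random fragment length plays a role like that of random age here.

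Those results give capacity per symbol, which fixes capacity per token up to $o(K)$, and our leading term is in their spirit. Timing is worth only a bounded number of nats per token, so its optimal use is invisible at that precision. Most of our work goes into reaching $o(1)$ while a positive fraction of the tokens is too damaged to identify.

Sections II and III give the model and the tools. Section IV studies $\Gamma$, and Section V gives the lower bound. Section VI bounds the ordering entropy, and Section VII completes the converse.

## II. Brief Problem Description

Table I lists the main quantities.

| Symbol | Meaning |
|---|---|
| $\lambda$ | Token launch rate |
| $K,\ b,\ \kappa$ | Payload length, alphabet size, mutation rate |
| $D,\ g,\ G$ | First-passage time (age on arrival), its density and CDF |
| $Z=(S,Y)$ | Arrival time and received payload |
| $\Omega$ | Assignment of arrivals to tokens |
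| $d^*,\ p$ | Critical age, and $G(d^*)$ |
| $C_q,\ C_q^u$ | Capacity per token, and rate of uniform signaling |

*Table I. Notation.*

A channel use launches $M$ tokens at times $T_m\in[0,\tau]$, where $\lambda=M/\tau$. Token $m$ carries a payload $X_m\in\mathcal X^K$, with $|\mathcal X|=b\ge2$, and arrives at $S_m=T_m+D_m$. The $D_m$ are i.i.d. Throughout, **$g$ is positive and continuous on $(0,\infty)$, has bounded variation, and satisfies $\mathbb E\log(1+D)<\infty$.** Hence $g$ is bounded and $\mathbb E|\log g(D)|<\infty$. The exponential, inverse Gaussian and Lévy densities all qualify.

In flight, each symbol is independently replaced by a uniformly random symbol at rate $\kappa>0$. This is the Jukes–Cantor model [7]. At age $d$ a symbol is wrong with probability $\epsilon(d)=(1-1/b)(1-e^{-\kappa d})$. The receiver sees $\vec{\mathbf Z}$, the pairs $Z_m=(S_m,Y_m)$ sorted by time. Following [1], we set

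$$
C_q=\limsup_{M\to\infty}\frac1M\sup I(\mathbf T,\mathbf X;\vec{\mathbf Z}),
$$

with $\lambda$ and $K$ fixed and the supremum over all input laws. Guard intervals give this quantity its operational meaning when $\mathbb ED<\infty$ [1]. For infinite mean we use the same definition and claim no coding theorem. We write $C_q^u$ for the corresponding rate of *uniform signaling*, in which all launch times and payloads are independent and uniform.

Logarithms are natural. Densities, integrals and entropies $h$ are taken with respect to Lebesgue measure in time and the uniform *probability* measure on payloads. We write $\|f\|=\int|f|$ and $\Phi(f)=\int f\log f$. The binary entropy is $H_B$, and Hamming distance is $d_H$.

Let $w_d(y|x)$ be the payload density at age $d$. A token launched as $(t,x)$ has arrival density

$$
f_{t,x}(s,y)=g(s-t)\,w_{s-t}(y|x).
$$

Put $J=\log w_D(Y|X)$ and $\imath=\log f_{T,X}(Z)=\log g(D)+J$. Their laws do not depend on the input. Given $D=d$, the variable $J$ is a sum of $K$ i.i.d. terms with mean and variance

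$$
c(d)=\psi(\epsilon),\qquad \sigma^2(d)=\epsilon(1-\epsilon)\log^2\frac{(b-1)(1-\epsilon)}{\epsilon},\qquad \epsilon=\epsilon(d).
$$

Here $\psi(\theta)=\log b-H_B(\theta)-\theta\log(b-1)$ for $\theta\le1-1/b$, and $\psi=0$ beyond. The function $\psi$ is convex and nonincreasing, and $c'<0$.

By *high load* we mean that

$$
K\to\infty,\qquad \log\lambda=\beta K+O(1),\qquad 0<\beta<\log b .
$$

Define $d^*$ by $c(d^*)=\beta$, and let $p=G(d^*)$. A token is *young* if $D\le d^*$ and *old* otherwise. Finally, put

$$
A_K=\mathbb E(\imath-\log\lambda)^+,\qquad R_K=A_K+p+2(1-p)\log(1-p).
$$

The symbols $O$ and $o$ refer to $K\to\infty$. They, and the positive constants written $c_1$, may depend on the model parameters and on a frame length $\Delta\ge1$, but never on the input. A term $o_\Delta(1)$ vanishes as $\Delta\to\infty$.

## III. Key Results from Earlier Work

Consider finitely many independent tokens with arrival densities $f_i$, and let $\mathbf P$ be the law of their unordered arrivals. Let $\Pi(u)$ be the Poisson process of intensity $u$. The density of $\mathbf P$ with respect to $\Pi(u)$ is $e^{\|u\|}\operatorname{per}[f_i(z_j)]/\prod_j u(z_j)$, where per is the permanent. The posterior probability of the true assignment is $\prod_i f_i(Z_i)/\operatorname{per}[f_i(Z_j)]$. Therefore

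$$
\mathrm{KL}(\mathbf P\|\Pi(u))=\|u\|+\sum_i\mathbb E\log\frac{f_i(Z_i)}{u(Z_i)}+H(\Omega|\vec{\mathbf Z}). \tag{1}
$$

This is the ordering entropy decomposition of [1], [2], written for a fixed input.

We combine it with the standard duality bound. If a discrete variable $V$ is generated from the input, independently of the channel noise, then for any output laws $\mathbf R_V$,

$$
I(\text{input};\text{output})\le H(V)+\mathbb E\,\mathrm{KL}(\mathbf P\|\mathbf R_V). \tag{2}
$$

A list of $k$ items from a set of size $a$ can be given probability $2^{-k-1}a^{-k}$. Naming it thus costs $\log2+k\log(2a)$ nats.

Marton's inequality [8] implies that if $Y$ has $K$ independent coordinates, then for any set $B$,

$$
\mathbb E\,d_H(Y,B)\le\sqrt{\tfrac K2\log\big(1/\Pr(Y\in B)\big)}. \tag{3}
$$

Lastly, let $F$ be an integer variable with $0\le F\le1+D$. Coding positive values $k$ with probabilities $1/(k(k+1))$ gives

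$$
H(F)\le H_B(\Pr(F\ge1))+2\,\mathbb E[\log(2+D);F\ge1], \tag{4}
$$

which vanishes with $\Pr(F\ge1)$. Taking $F=\lfloor S/(\Delta+\sqrt\Delta)\rfloor$ shows that

$$
h(S)\le\log\Delta+o_\Delta(1) \tag{5}
$$

uniformly over laws of $T$ on $[0,\Delta]$. Both bounds remain true when $D$ is conditioned on a fixed event of positive probability.

## IV. A Single-Token Problem: The Gain $\Gamma$

### A. Definition and Size

Launch one token with a payload of any length $r\ge0$, and let $\nu$ be the law of $(T,X)$ on $[0,\Delta]\times\mathcal X^r$. Define

$$
\begin{aligned}
\gamma(\nu)&=I(\mathbf 1\{\text{young}\};Z)+p\,[h(Z|\text{young})-\log\Delta]\\
&=h(Z)-(1-p)h(Z|\text{old})-p\log\Delta ,
\end{aligned}
$$

and put

$$
\Gamma_\Delta=\sup_{r,\nu}\gamma(\nu),\qquad \Gamma=\limsup_{\Delta\to\infty}\Gamma_\Delta .
$$

The first form of $\gamma$ rewards launch patterns and time stamps that reveal whether an arrival is young, and it charges for the entropy they take from young arrivals. If $f$ is the density of $Z$ and $f^o$ is the part of it due to old tokens, then

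$$
\Phi(f^o)-\Phi(f)=\gamma(\nu)+p\log\Delta+(1-p)\log(1-p). \tag{6}
$$

**Theorem 1. The Size of the Gain:**

*(i) $0\le\Gamma\le H_B(p)$.*

*(ii) If $g$ is log-convex on $(0,\infty)$, in particular if it is exponential, then $\Gamma=0$.*

*(iii) If $g$, extended by zero, is absolutely continuous on $\mathbb R$, then $\Gamma>0$. This covers the inverse Gaussian and Lévy laws.*

**Proof.** (i) We always have $h(Z|\text{young})\le\log(\Delta+d^*)$. For $r=0$ and uniform $T$ we also have $h(Z|\text{young})\ge\log\Delta$. Insert these in the first form of $\gamma$.

(ii) We first show that an old token's age has the law of $D+D'$, with $D'\ge0$ independent of $D$. For exponential $g$, take $D'=d^*$. In general we use an argument of Kaluza type [9].

Let $\ell=d^*/m$ and $a_n=g((n+1)\ell)$, and define $e_k$ by $a_{n+m}=\sum_{k=0}^n e_ka_{n-k}$. Then $e_0>0$. The ratios $a_j/a_{j-1}$ are nondecreasing, so if $e_0,\dots,e_{n-1}\ge0$, then

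$$
\sum_{k<n}e_ka_{n-k}\le\frac{a_{n+m}}{a_{n+m-1}}\sum_{k<n}e_ka_{n-1-k}=a_{n+m}.
$$

Thus every $e_n\ge0$. After normalization this is a convolution identity between probability laws on $\{0,\ell,2\ell,\dots\}$. As $m\to\infty$, the laws given by $(a_{n+m})$ and $(a_n)$ converge to those of $D-d^*$ given old, and of $D$. The remaining factors are tight, and any limit point shifted by $d^*$ serves as $D'$.

An old arrival is therefore an ordinary arrival that has been delayed and mutated further. That operation preserves the reference measure, so $h(Z|\text{old})\ge h(Z)$. Since $h(Z)\le h(S)$, (5) gives $\gamma(\nu)\le p[h(Z)-\log\Delta]\le o_\Delta(1)$.

(iii) Take $r=0$, and give $T$ the density $(1+a\cos\omega t)/\Delta$, with $0<a<1$ and $\Delta$ a multiple of the period. Let $\hat g$ and $\hat g_o$ be the characteristic functions of $D$ and of $D$ given old.

The density of $S\bmod\Delta$ is a shifted cosine of relative amplitude $a|\hat g(\omega)|$. By (4), $h(S)=h(S\bmod\Delta)+o_\Delta(1)$. The same holds given old, so

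$$
\lim_{\Delta\to\infty}\gamma(\nu)=\frac{a^2}4\Big[(1-p)|\hat g_o(\omega)|^2-|\hat g(\omega)|^2\Big]+O(a^4).
$$

Integration by parts and the Riemann–Lebesgue lemma give $\omega|\hat g(\omega)|\to0$ and $\omega|\hat g_o(\omega)|\to g(d^*)/(1-p)>0$. Choose $\omega$ large and then $a$ small. ∎

### B. Ignoring Ages Near the Threshold

The converse needs a margin around $d^*$. Put $d_\pm=d^*\pm K^{-1/4}$. Call an age *early* if it is at most $d_-$, *late* if it lies in $(d_+,K]$, and *marginal* otherwise. The three probabilities satisfy

$$
p_-\to p,\qquad p_+\to1-p,\qquad \pi=o(1/\log K),
$$

where the last uses the logarithmic moment. Superscripts $-$ and $+$ denote the early and late parts of an arrival density.

**Theorem 2. Marginal Ages Do Not Raise the Gain:** *For fixed $\Delta$, uniformly over laws $\nu$ on $[0,\Delta]\times\mathcal X^K$,*

$$
\Phi(f^+)-\Phi(f^-+f^+)\le\Gamma_\Delta+p\log\Delta+(1-p)\log(1-p)+o(1).
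$$

**Proof.** Call the left side $L$. For nonnegative $v,v'$ of total mass at most one, the entropy bounds for a mixture give

$$
0\le\Phi(v+v')-\Phi(v)-\Phi(v')\le\|v'\|\log(e/\|v'\|).
$$

Let $f^1$ and $f^2$ be the young and old marginal parts of $f$. Applying these inequalities, we find that $\Phi(f^2)$ cancels and

$$
L\le\Phi(f^o)-\Phi(f)+\Phi(f^1)+o(1),\qquad L\le-\Phi(f^-). \tag{7}
$$

Let $B$ be the event $d_-<D\le d^*$, whose probability is of exact order $K^{-1/4}$. Given the input, $Y$ reveals $D$ only through $d_H(X,Y)$, which takes $K+1$ values. Also, $h(Y|D=d)$ is nondecreasing in $d$. These two facts give

$$
h(Y|\text{early})\le h(Y|B)+\log(K+1)
$$

and

$$
h(S|Y,B)\ge h(D|B)-\log(K+1)\ge-O(\log K).
$$

Since $h(S|Y,\text{early})\le\log(\Delta+d^*)$, we obtain $h(Z|B)\ge h(Z|\text{early})-O(\log K)$.

If $h(Z|\text{early})\le-\log K$, the second bound in (7) tends to $-\infty$. Otherwise $\Phi(f^1)\le-\Pr(B)h(Z|B)\le o(1)$, and the first bound in (7), together with (6), proves the claim. ∎

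## V. Lower Bound for $C_q$

Launch $N$ i.i.d. tokens. Write $f_i=f_{T_i,X_i}$ and $f=\mathbb Ef_i$. The mutual information is

$$
I_N=\mathbb E\log\frac{\operatorname{per}[f_i(Z_j)]}{N!\prod_jf(Z_j)}.
$$

Call a token *weak* if $\imath\le\log\lambda$. This event is independent of the input, and we write $1-p_K$ for its probability. Put $\tilde f_i=f_i\mathbf 1\{f_i\le\lambda\}$ and $\tilde f=\mathbb E\tilde f_i$. Let $W$ be the set of weak tokens and $m=|W|$. Keeping only permutations of $W$ gives

$$
\operatorname{per}[f_i(Z_j)]\ge\prod_{i\notin W}f_i(Z_i)\cdot\operatorname{per}[\tilde f_i(Z_j)]_{i,j\in W}.
$$

Given $W$, the mean of

$$
\log\frac{\operatorname{per}[\tilde f_i(Z_j)]_{i,j\in W}}{m!\prod_{j\in W}\tilde f(Z_j)}
$$

is the mutual information carried by the weak tokens alone, so it is nonnegative. Now use $\log m!\ge m\log m-m$, Jensen's inequality, and $\log N!\le N\log N-N+1+\log N$. The result is

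$$
\begin{aligned}
\frac{I_N}N\ge{}&A_K-p_K\log\frac N\lambda+p_K+(1-p_K)\log(1-p_K)\\
&+\Phi(\tilde f)-\Phi(f)-\frac{1+\log N}N .
\end{aligned}\tag{8}
$$

**Theorem 3. Achievable Rates:** *For all $K$ and $\lambda$,*

$$
C_q\ge C_q^u\ge A_K+p_K+2(1-p_K)\log(1-p_K)\ge A_K-0.22 .
$$

*At high load, $C_q^u\ge R_K-o(1)$ and $C_q\ge R_K+\Gamma-o(1)$.*

**Proof.** For uniform signaling take $N=M$ in (8). Then

$$
\Phi(\tilde f)-\Phi(f)=h(S)-(1-p_K)h(S|\text{weak})+(1-p_K)\log(1-p_K).
$$

We have $h(S)\ge\log\tau$, and (5) bounds $h(S|\text{weak})$. Letting $M\to\infty$ gives the first display, because $1-x+2x\log x\ge1-2e^{-1/2}>-0.22$ on $[0,1]$. At high load, the law of large numbers shows that the events "weak" and "old" differ with vanishing probability. In particular $p_K\to p$.

For the last claim fix $\Delta$, $r$ and $\nu$. Put $N=\lceil\lambda(\Delta+\sqrt\Delta)\rceil$ and divide time into frames of length $N/\lambda$. In each frame launch $N$ independent tokens. Draw the launch offset and the first $r$ symbols from $\nu$, and draw the other symbols uniformly.

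Let $F$ be the number of frame boundaries a token crosses. Labeling every arrival by its value of $F$ separates the frames, and adds at most $H(F)$ nats of information per token. By (4), $C_q\ge I_N/N-o_\Delta(1)$, uniformly in $K$ and $\nu$.

The last $K-r$ received symbols are uniform and independent of the noise. Hence $f$ is the fixed density in (6), and $\tilde f=\vartheta_Kf$ with $\vartheta_K=\Pr(\text{weak}|Z)$. As $K\to\infty$, $\vartheta_K\to\Pr(\text{old}|Z)$ in probability. Since $f\log f$ is integrable, $\Phi(\tilde f)\to\Phi(f^o)$. Equations (6) and (8) now give

$$
\liminf_{K\to\infty}(C_q-R_K)\ge\gamma(\nu)-o_\Delta(1).
$$

Take the supremum over $r$ and $\nu$, and let $\Delta\to\infty$. ∎

## VI. Ordering Entropy with Mutating Payloads

Divide $[0,\tau]$ into at most $\tau/\Delta+1$ frames of length $\Delta$, and tell the receiver the frame in which each arrival was launched. The total information is then at most the sum of the informations of the separate frames. We may therefore study one frame, $[0,\Delta]$, holding an arbitrary random number $N$ of tokens.

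We use the maximum-likelihood envelope of Shtarkov [10],

$$
\Psi(y|x)=\max_{0\le d\le\infty}w_d(y|x)=\exp\{K\psi(d_H(x,y)/K)\},
$$

and write $\Psi_i=\Psi(\cdot|x_i)$. Each Hamming sphere contributes at most one to its integral, so $\|\Psi_i\|\le K+1$. Changing one symbol of $y$ changes $\log\Psi_i(y)$ by at most $\log(eKb)$.

### A. A Coarse Bound for Arbitrary Tokens

The first bound says that a large ordering entropy can always be offset by a better prediction of the arrivals. The predictor is a sparse random sample of the input, as in Maurey's empirical method [11] and channel resolvability [12]. Let $q(s)=(1+s)^{-2}$ for $s\ge0$.

**Theorem 4. Ordering Entropy Adds at Most $O(\log K)$ per Token:** *For every positive function $u_0$ on payloads there is a law $\mathbf R(u_0)$ with the following property. Take any finite set of independent tokens, each with its age conditioned on some set, and let $g_i$ be their arrival-time densities. Then*

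$$
\mathrm{KL}(\mathbf P\|\mathbf R(u_0))\le\log2+\|u_0\|+\sum_i\Big[\mathbb E\log^+\frac{\Psi_i(Y_i)}{u_0(Y_i)}+\mathrm{KL}(g_i\|q)+O(\log K)\Big].
$$

*The same holds for ordered pairs of tokens, each pair regarded as one point, with $\Psi_i$, $g_i$ and $q$ replaced by products.*

**Proof.** For a list $\mathcal S$ of payloads put $u_{\mathcal S}=u_0+\sum_{x\in\mathcal S}\Psi(\cdot|x)$. Let $\mathbf R(u_0)$ be the mixture of the laws $\Pi(qu_{\mathcal S})$, with the list probabilities of Section III.

Let $v_i\le\Psi_i$ be the density of $Y_i$, and let $\bar v=\sum_i v_i$. Guessing the origin of each arrival with probabilities $v_i/\bar v$ gives

$$
H(\Omega|\vec{\mathbf Z})\le\sum_i\mathbb E\log\frac{\bar v(Y_i)}{v_i(Y_i)}.
$$

Also $f_i\le g_i\Psi_i$, and $\mathbb E\log(\Psi_i/v_i)(Y_i)\le\log\|\Psi_i\|$. So (1) yields

$$
\mathrm{KL}(\mathbf P\|\Pi(qu_{\mathcal S}))\le\|u_{\mathcal S}\|+\sum_i[\mathrm{KL}(g_i\|q)+O(\log K)]+\int\bar v\log\frac{\bar v}{u_{\mathcal S}} .
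$$

Put each token's payload in $\mathcal S$ independently with probability $K^{-3}$. The added mass and the cost of naming $\mathcal S$ average $\log 2$ plus $O(1)$ per token.

Fix $y$, and set $\alpha_i=v_i/\bar v$, $a=u_0/\bar v$ and $\Sigma=\sum_{i\in\mathcal S}\alpha_i$. Then $u_{\mathcal S}/\bar v\ge a+\Sigma$. For $z\ge1$, let $\theta(z)$ be the sum of those $\alpha_i$ that are at most $1/z$. Their contribution to $\Sigma$ has mean $K^{-3}\theta$ and variance at most $K^{-3}\theta/z$.

Chebyshev's inequality gives $\Pr(\Sigma<1/z)\le4K^3/(\theta z)$, a bound that is trivial when $\theta z<2K^3$. By considering separately whether $\theta$ exceeds $2\sqrt{K^3/z}$, we get

$$
\Pr(\Sigma<1/z)\le1-\theta(z)+\min\{1,2\sqrt{K^3/z}\}.
$$

Consequently

$$
\mathbb E\log^+\frac1{a+\Sigma}\le\int_1^{\max(1,1/a)}\Pr(\Sigma<1/z)\frac{\mathrm dz}z\le\sum_i\alpha_i\log^+\frac{\alpha_i}a+\log(4K^3)+2 .
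$$

Multiply by $\bar v(y)$, integrate, and use $v_i\le\Psi_i$. For pairs the argument is unchanged, with $\|\Psi_i\|\le(K+1)^2$. ∎

We call the bracket in Theorem 4 the token's *charge*. Suppose a token is submitted to the theorem only when $D\in B$. Since $\Psi\ge w_D$ and $\mathbb E[\log(\Psi/w_D)\,|\,D]\le\log(K+1)$, its mean charge is at most

$$
\mathbb E\Big[\log^+\frac{w_D(Y|x)}{u_0(Y)}+2\log(1+\Delta+D)+\log\frac1{\Pr(D\in B)}+O(\log K);\ D\in B\Big]. \tag{9}
$$

**Theorem 5. Capacity at Every Load to Within $O(\log K)$:** *Uniformly in $K\ge2$ and $\lambda\ge1$,*

$$
A_K-0.22\le C_q\le A_K+O(\log K).
$$

**Proof.** The lower bound is in Theorem 3. For the upper bound take $\Delta=1$ and $u_0=\lambda$, submit every token, and sum (2) over frames using (9). ∎

### B. Paired, Crowded and Isolated Tokens

From here on we assume high load. Choose $\delta>0$ so small that

$$
2c(\delta)+\psi(\delta+2\kappa\delta)>2\log b+\beta. \tag{10}
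$$

This is possible because the left side tends to $3\log b$.

Given the frame input, remove pairs of tokens whose payloads are within Hamming distance $\delta K$ until no such pair remains. The removed tokens are *paired*. For an unpaired token $i$, put

$$
\mathcal N_i=\Big\{y:\ \sum_{j\ne i}\Psi_j(y)\ge K^{-4}\Psi_i(y)\Big\},
$$

where the sum is over unpaired tokens. Token $i$ is *crowded* if, at some age $d_i\le d_-$, its payload lies in $\mathcal N_i$ with probability above $K^{-2}$. Otherwise it is *isolated*. Isolated tokens have distinct payloads, so their number $n$ is at most $b^K$.

**Theorem 6. A Short List Predicts Every Crowded Token:** *For large $K$ there is a list $\mathcal C$ of at most $2N/K^3$ payloads, and a function $u_{\mathcal C}$ determined by it, such that $\|u_{\mathcal C}\|=O(N/K)$ and*

$$
\mathbb E\Big[\log^+\frac{w_d(Y|x_i)}{u_{\mathcal C}(Y)}\,\Big|\,D=d\Big]=O(\sqrt K\log^{3/2}K)
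$$

*for every crowded token $i$ and every $d\ge d_-$.*

**Proof.** Fix a crowded $i$, and let $Y$ be its payload at age $d_i$. For unpaired $j\ne i$, put

$$
a_j(y)=\mathbf 1\{y\in\mathcal N_i\}\frac{\Psi_j(y)}{\sum_{l\ne i}\Psi_l(y)} .
$$

Then $\sum_j\mathbb Ea_j(Y)>K^{-2}$. Since $a_j\le\min\{1,K^4\Psi_j/\Psi_i\}$, we also have

$$
\mathbb Ea_j(Y)\le K^2\int\sqrt{w_{d_i}(\cdot|x_i)\Psi_j}\le K^2(K+1)e^{-c_1K}.
$$

For the last step, bound $\Psi_j$ by a sum of $K+1$ densities $w_{d'}(\cdot|x_j)$. The two payloads differ in more than $\delta K$ places. At each such place the Bhattacharyya coefficient is bounded away from one, by compactness of the range $d_i\in[0,d^*]$, $d'\in[0,\infty]$.

Sample the unpaired tokens independently with probability $K^{-3}$. By Chebyshev's inequality, the sum of $\mathbb Ea_j(Y)$ over sampled $j$ is at least $K^{-5}/2$, except with probability at most $K^{-3}$. Form $\mathcal C$ from the sample and all crowded tokens for which this fails. Its mean size is at most $2N/K^3$, and we fix an outcome no larger than that.

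Let $\Psi_{\mathcal C}=\sum_{j\in\mathcal C}\Psi_j$. Because $\sum_ja_j\le1$, every crowded token satisfies

$$
\Pr\big(\Psi_{\mathcal C}(Y)\ge K^{-9}\Psi_i(Y)/4\big)\ge K^{-5}/4 .
$$

For members of $\mathcal C$ this is immediate. One symbol change alters $\log(\Psi_i/\Psi_{\mathcal C})$ by $O(\log K)$, so (3) gives

$$
\mathbb E\log^+\frac{\Psi_i(Y)}{\Psi_{\mathcal C}(Y)}=O(\sqrt K\log^{3/2}K).
$$

Put $u_{\mathcal C}(y)=\int\Psi_{\mathcal C}(y')\Psi(y|y')\,\mathrm dy'$, whose mass is at most $(K+1)^2|\mathcal C|$. Mutation for a further time $d-d_i$ carries $w_{d_i}$ to $w_d$, and carries $\Psi_{\mathcal C}$ to a function bounded by $u_{\mathcal C}$. The map $(v,v')\mapsto v\log^+(v/v')$ is jointly convex and homogeneous, so its integral cannot increase under this operation. Since $w_{d_i}(\cdot|x_i)\le\Psi_i$, the claim follows. ∎

### C. A Sharp Bound for One Frame

For late ages we have $Kc(d)\le\beta K-c_1K^{3/4}$, and the summands of $J$ are uniformly bounded. Hoeffding's inequality gives

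$$
\Pr\big(f_{t,x}(Z)>\lambda e^{-\sqrt K}\,\big|\,\text{late}\big)\le e^{-c_1\sqrt K}. \tag{11}
$$

Let $\bar f^\pm$ be the sum of $f_{t_i,x_i}^\pm$ over the isolated tokens. These functions vanish outside the time window $[0,\Delta+K]$.

**Theorem 7. An Upper Bound for the Information in a Frame:** *Let $V$ be as in (2). Let $u\ge0$ and $u^+$ be bounded functions determined by $V$, with $u^+\ge\lambda/K^2$ on the window. Then the information in the frame is at most*

$$
\begin{aligned}
&H(V)+\mathbb E\mathcal B+\mathbb E[N-n]\,(A_K-c_1\sqrt K)\\
&\quad+\mathbb En\,\big[A_K+p_-\log\lambda-p_++(1-p)\log(1-p)\big]+o(\mathbb EN+\lambda),
\end{aligned}
$$

*where*

$$
\mathcal B=\|u\|+\int\bar f^+\log u^+-\int(\bar f^-+\bar f^+)\log u+O(K)\,\|\max(\bar f^+-u^+,0)\| .
$$

**Proof.** Fix the input. Condition on which paired tokens have $D\le\delta$, and on which isolated tokens are marginal. Split the tokens into three independent groups:

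1. Pairs in which both ages are at most $\delta$. Compare these with the pair version of $\mathbf R(u_0)$, for $u_0(y,y')=\lambda\Psi(y'|y)/K^2$.
2. All other paired tokens, the crowded tokens, and the marginal isolated tokens. Compare these with $\mathbf R(\lambda/K+u_{\mathcal C})$.
3. The early and late isolated tokens. Compare these with $\Pi(u)$.

Apply (2) with side information $(V,\mathcal C)$ and with the superposition of the three comparison laws. By convexity and data processing, the divergence is at most the mean of the sum of the three divergences. The entropy of $\mathcal C$ and the terms $\log2+\|u_0\|$ total $o(\mathbb EN+\lambda)$.

**Step 1: Groups 1 and 2.** Let $a(d)=\mathbb E[(J-\log\lambda)^+|D=d]$. Then

$$
a(d)\ge K(c(d)-\beta)-O(1),\qquad \mathbb Ea(D)=A_K+O(1).
$$

By (9), charging a token at all ages against $\lambda/K$ costs at most $\mathbb Ea(D)+O(\log K)$. We measure savings from this figure.

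A pair in group 1 has $\mathbb E\,d_H(Y,Y')\le K(\delta+2\kappa\delta)$. Since $\Psi\le b^K$ and $\psi$ is convex and nonincreasing, its charge is at most

$$
K[2\log b-\beta-\psi(\delta+2\kappa\delta)]+O(\log K).
$$

By (10), this is at least $c_1K$ below $2K(c(\delta)-\beta)$. A pair enters group 1 with probability $G(\delta)^2>0$. The mean charge per paired token is thus at most $A_K-c_1K$.

For a crowded token, use Theorem 6 at ages in $[d_-,d^*]$. The saving is at least

$$
\int_{d_-}^{d^*}g(d)\big[K(c(d)-\beta)-O(\sqrt K\log^{3/2}K)\big]\mathrm dd\ge c_1\sqrt K .
$$

Its mean charge is therefore at most $A_K-c_1\sqrt K$, after decreasing $c_1$.

For an isolated token, (9) and $\pi=o(1/\log K)$ bound the mean charge by

$$
\mathbb E[(\imath-\log\lambda)^+;\text{marginal}]+o(1). \tag{12}
$$

**Step 2: The ordering entropy of group 3.** Say that isolated token $j$ *claims* an arrival $(s,y)$ if $y\notin\mathcal N_j$ and $s\le t_j+d_-$. At most one token can claim it. A token in group 3 is *regular* if it is early and claims its own arrival, or if it is late and its arrival is unclaimed.

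An early token is irregular with probability at most $K^{-2}$. The mean number of other isolated tokens' arrivals claimed by $j$ is at most

$$
\int_{\mathcal N_j^c}\sum_{i\ne j}\Psi_i\le K^{-4}(K+1).
$$

So the mean number of irregular tokens is $O(n/K^2)$. Moreover, each token of group 3 has an unclaimed arrival with probability at most

$$
\bar p=\frac{p_++K^{-2}}{1-\pi}\to1-p .
$$

We reveal origins in a random order, adapting Radhakrishnan's proof of Brégman's inequality [13]. Give each arrival an independent uniform mark $\theta\in[0,1]$. Reveal the origins of the claimed arrivals first, and then the others in decreasing order of mark.

For a claimed arrival, guess the claimant. For an unclaimed arrival $z$, guess among the unassigned tokens with probabilities proportional to $f_j^+(z)$. Mix each guess, with weight $K^{-2}$, with a uniform guess. By the chain rule, $H(\Omega|\vec{\mathbf Z})$ is at most the mean total logarithmic loss.

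An irregular token loses at most $\log(nK^2)=O(K)$, and a regular early token loses $o(1)$. A regular late token $i$ loses at most $\log(\Sigma_i/f_i(Z_i))+o(1)$, where

$$
\Sigma_i=f_i(Z_i)+\sum_{j\ne i}f_j^+(Z_i)\,\mathbf 1\{Z_j\text{ unclaimed},\ \theta_j<\theta_i\}
$$

and $j$ ranges over group 3. This logarithm is nonnegative, so we may include it for every late token. By independence and Jensen's inequality,

$$
\mathbb E[\log\Sigma_i\,|\,Z_i,\theta_i]\le\log(f_i+\bar p\,\theta_i\bar f^+)(Z_i).
$$

The densities in group 3 carry a normalizing factor $1/(1-\pi)\to1$. Inserting these bounds in (1) and removing the conditioning, we bound the mean divergence of group 3 by

$$
\begin{aligned}
&\|u\|-\int(\bar f^-+\bar f^+)\log u+n\,\mathbb E[\imath;\text{early}]\\
&\quad+\sum_i\mathbb E\big[\log(f_i+\bar p\,\theta_i\bar f^+)(Z_i);\text{late}\big]+o(n).
\end{aligned}\tag{13}
$$

**Step 3: The late term.** Pointwise,

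$$
\log(f_i+\bar p\,\theta\bar f^+)\le\log(\bar p\,\theta u^+)+\log\Big(1+\frac{f_i}{\bar p\,\theta u^+}\Big)+\log^+\frac{\bar f^+}{u^+}.
$$

The first term contributes $np_+(\log\bar p-1)+\int\bar f^+\log u^+$ to (13). The second contributes $o(n)$, by (11), the lower bound on $u^+$, and $f_i=O(b^K)$.

For the third, $\bar f^+/u^+\le e^{O(K)}$. Also $v\log(v/v')\le(v-v')(1+\log(v/v'))$ whenever $v\ge v'$. So the third term contributes at most the last term of $\mathcal B$.

Finally, the sum of $\mathbb E[\imath;\text{early}]$ and (12) is at most $A_K+p_-\log\lambda+o(1)$. Adding the three groups proves the theorem. ∎

## VII. Upper Bound and Capacity

### A. Predicting the Late Arrivals

It remains to choose $V$, $u$ and $u^+$. Let $\Xi$ be a sum of independent random functions, each either zero or of the form $\alpha f_{t,x}^+$, with $t\in[0,\Delta]$ and a fixed $\alpha\le K^3$.

Remove from each summand the part where it exceeds $\alpha\lambda e^{-\sqrt K}$. By (11), this removes at most a fraction $e^{-c_1\sqrt K}$ of the mass. What remains has pointwise variance at most $K^3\lambda e^{-\sqrt K}\,\mathbb E\Xi$. The Cauchy–Schwarz inequality over the window then gives

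$$
\mathbb E\|\Xi-\mathbb E\Xi\|=O(K^{-2})(\|\mathbb E\Xi\|+\lambda). \tag{14}
$$

Sample the isolated tokens independently with probability $K^{-3}$. Let $V$ list their payloads and their launch times, rounded down to multiples of $K^{-3}$. Then $H(V)=o(\mathbb EN+\lambda)$.

Since $g$ has bounded variation and $\|w_d-w_{d'}\|\le2\kappa K|d-d'|$, rounding changes $f_{t,x}^+$ by $O(K^{-2})$ in norm. So, by (14), the function $K^3\sum_{(t,x)\in V}f_{t,x}^+$ is within mean distance $O(K^{-2})(\mathbb En+\lambda)$ of $\bar f^+$.

Put $F^\pm=\mathbb E[\bar f^\pm|V]$. A conditional mean has at most twice the mean $L^1$ error of any other function of $V$, so

$$
\mathbb E\|\bar f^+-F^+\|=O(K^{-2})(\mathbb En+\lambda). \tag{15}
$$

### B. Matching the Lower Bound

**Theorem 8. The Capacity at High Load:** *Under the assumptions of Section II, let $K\to\infty$ with $\log\lambda=\beta K+O(1)$ and $0<\beta<\log b$. Then*

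$$
C_q=R_K+\Gamma+o(1),\qquad C_q^u=R_K+o(1),
$$

*and $\Gamma=\lim_{\Delta\to\infty}\Gamma_\Delta=\inf_{\Delta\ge1}\Gamma_\Delta$.*

**Proof.** Theorem 3 gives both lower bounds. For the upper bound on $C_q$, apply Theorem 7 with the $V$ just defined and with

$$
u=F^-+F^+,\qquad u^+=F^++\lambda/K^2\ \text{ on the window}.
$$

By (15), the last term of $\mathcal B$ has mean $o(\mathbb En+\lambda)$. Also $\int F^+\log u^+\le\Phi(F^+)+\lambda(\Delta+K)/K^2$.

Let $n_V=\mathbb E[n|V]$. When $n_V>0$, normalize the conditional mean of the empirical measure of the isolated inputs to obtain a law $\nu$ on $[0,\Delta]\times\mathcal X^K$. Then $F^\pm=n_Vf^\pm$, where $f^\pm$ are the densities of Theorem 2 for this $\nu$. Hence

$$
\mathbb E\mathcal B\le\mathbb E\Big\{n_V\big[p_-+p_+-p_-\log n_V+\Phi(f^+)-\Phi(f^-+f^+)\big]\Big\}+o(\mathbb En+\lambda).
$$

Now apply Theorem 2 and the tangent inequality

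$$
-n_V\log n_V\le-n_V\log(\lambda\Delta)+\lambda\Delta-n_V .
$$

In Theorem 7 the coefficient of $\mathbb En$ becomes $A_K+2(1-p)\log(1-p)+\Gamma_\Delta+o(1)$. For large $K$ the coefficient of $\mathbb E[N-n]$ is smaller. The information in a frame is thus at most

$$
\mathbb EN\,\big[A_K+2(1-p)\log(1-p)+\Gamma_\Delta+o(1)\big]+\lambda\Delta\,(p+o(1)).
$$

Sum over frames, divide by $M=\lambda\tau$, and let $M\to\infty$. This gives $C_q\le R_K+\Gamma_\Delta+o(1)$ for every fixed $\Delta\ge1$. With Theorem 3, it proves the formula for $C_q$ and the statement about $\Gamma$.

For uniform signaling take $V$ constant, and put

$$
u^+=(1-p)\lambda,\qquad u(s,y)=\lambda\big(1+(s-\Delta-\sqrt\Delta)^+\big)^{-2}\quad(s\ge0).
$$

The sum of $f_{t,x}^+$ over all tokens in the frame dominates $\bar f^+$. It has mean at most $u^+$, and it satisfies (14) with $\alpha=1$. Therefore

$$
\mathbb E\mathcal B\le\lambda(\Delta+\sqrt\Delta+1)+\mathbb En\,[p_+\log(1-p)-p_-\log\lambda+o_\Delta(1)]+o(\lambda).
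$$

Summing Theorem 7 over frames gives $C_q^u\le R_K+o_\Delta(1)+o(1)$. Let $K\to\infty$ and then $\Delta\to\infty$. ∎

### C. Explicit Form

**Theorem 9. Evaluation, and Exponential First Passage:** *Under the assumptions of Theorem 8,*

$$
A_K=\mathbb E\Big[Kc(D)+\log\frac{g(D)}\lambda;\ D\le d^*\Big]+\frac{g(d^*)\sigma^2(d^*)}{2|c'(d^*)|}+o(1).
$$

*If $g(d)=\mu e^{-\mu d}$ and $\rho=\lambda/\mu$, then $p=1-e^{-\mu d^*}$ and*

$$
C_q=K\int_0^{d^*}\mu e^{-\mu d}c(d)\,\mathrm dd-p\log\rho+(1-p)\Big[\log(1-p)+\frac{\mu\sigma^2(d^*)}{2|c'(d^*)|}\Big]+o(1).
$$

**Proof.** The difference between $A_K$ and the displayed expectation is

$$
\mathbb E[(\log\lambda-\imath)^+;\text{young}]+\mathbb E[(\imath-\log\lambda)^+;\text{old}].
$$

Replace $\imath-\log\lambda$ by $J-\beta K$. This changes the integrands by at most $|\log g(D)|+O(1)$, and only on an event of vanishing probability, so the error is $o(1)$.

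Put $\xi_d=(J-Kc(d))/\sqrt K$ given $D=d$, and substitute $d=d^*+x/\sqrt K$. The difference becomes

$$
\int g(d)\,\mathbb E\big(\operatorname{sgn}(x)\,\xi_d-\sqrt K|c(d)-\beta|\big)^+\mathrm dx+o(1).
$$

The fourth moments of $\xi_d$ are uniformly bounded. Hence the integrand is $O(\min\{1,|x|^{-3}\})$ for $d\le2d^*$, and larger ages contribute $O(1/K)$ in total. By the central limit theorem and dominated convergence, the integral tends to

$$
g(d^*)\int_{\mathbb R}\mathbb E\big(\sigma(d^*)\xi-|c'(d^*)x|\big)^+\mathrm dx=\frac{g(d^*)\sigma^2(d^*)}{2|c'(d^*)|},
$$

where $\xi$ is standard normal.

For exponential $g$, Theorem 1 gives $\Gamma=0$. Also $g(d^*)=\mu(1-p)$ and

$$
\mathbb E[\log g(D);D\le d^*]=p\log\mu-p-(1-p)\log(1-p).
$$

Substitution in Theorem 8 finishes the proof. ∎

## VIII. Discussion & Conclusion

The obstacle identified in [2] is that a transmitter can raise the ordering entropy by bunching its tokens, so a converse must control every correlated input. With payloads that mutate in transit, and at high load, this trade-off can be settled. Tokens that are close enough to be confused while still young lose more than they gain. The late arrivals of the other tokens can be predicted from a sample of negligible size. What remains is a problem about one token, and independent signaling within frames attains capacity up to a vanishing error.

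The solution depends on the transport law in a way that the leading term does not show. Under exponential first passage, neither synchronized launches nor time stamps improve on uniform signaling by more than $o(1)$. Under diffusion, modulating the launch rate gives a strictly positive gain per token. For every admissible law, uniform signaling is asymptotically within one bit per token of capacity.

We have not evaluated $\Gamma$ for diffusion beyond showing that $0<\Gamma\le H_B(p)$. Outside the high-load regime we have only the bounds of Theorems 3 and 5. Token loss, replication, insertions, deletions and asymmetric mutation are not treated.

## References

[1] C. Rose and I. S. Mian, "Inscribed matter communication: Part I," arXiv:1606.05023, 2016.

[2] C. Rose and I. S. Mian, "Inscribed matter communication: Part II," arXiv:1606.05036, 2016.

[3] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, 42(1):4–18, 1996.

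[4] I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," arXiv:2001.06311, 2020.

[5] N. Weinberger and N. Merhav, "The DNA storage channel: Capacity and error probability bounds," arXiv:2109.12549, 2021.

[6] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300, 2026.

[7] T. H. Jukes and C. R. Cantor, "Evolution of protein molecules," in *Mammalian Protein Metabolism*, Academic Press, 1969.

[8] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, 24(2):857–866, 1996.

[9] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Math. Z.*, 28:161–170, 1928.

[10] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 23(3):175–186, 1987.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

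[12] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 39(3):752–772, 1993.

[13] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, 77(1):161–164, 1997.
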